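# WHAT A REVIEW IS WORTH: THE WORK AREA CHAIRS SAVE IN THE LIMIT OF RELIABLE DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Area Chairs (ACs) read reviews in order to make decisions, yet a recent theory of how AI assistance changes their workload covers only the estimation of a score from Gaussian reports. We determine the work that reviews save an AC who decides by cutoffs on paper quality and chooses assessment tasks and a stopping time adaptively. We keep a Gaussian prior and Gaussian assessments with a nonsingular optimal design. The reports may have any joint law that can be generated from a Gaussian reading of the paper with finite expected precision. As the tolerated decision error tends to zero, the workload diverges, but the work saved converges to an explicit constant. Up to a price factor, it is the expected ratio of two quantities: the Kullback–Leibler divergence between the reviews of a paper and those of the nearest borderline paper, and the squared quality gap between the two. In this limit, for reports with Gaussian individual errors and an additive shared AI error, some weight below one on human judgment prevents extra work in every review problem if and only if the shared error is sub-Gaussian. With Student-$t$ shared error, AI drafts can be arbitrarily more accurate than a human panel and still save an arbitrarily small fraction of the work that the panel saves. We also find the least expected number of Gaussian human reviews that removes the limiting excess work.

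## 1 INTRODUCTION

AI assistance can move work from reviewers to the AC who must check what they say. Anonymous (2026) made this precise. In their model, assisted reports can be more accurate than human reports and still increase the assessment needed to estimate quality to a given mean-squared error. They also show that a small weight on independent human judgment can remove the increase.

That analysis assumes that the AC estimates a number and that all errors are Gaussian. The posterior variance then does not depend on what the reviews say, and the workload is the value of a deterministic convex program. An AC who must accept or reject faces a different problem. Clear papers can be settled quickly, while borderline papers take much longer. Even with one attribute and no reviews, the optimal stopping rule has no known closed form (Chernoff, 1961; Ekström & Vaicenavicius, 2015). With several attributes and non-Gaussian reviews, the choice of task also depends on the history. This leaves a basic question open:

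*How much work does a panel of reviews save an AC who has to reach a reliable decision?*

We answer it in the limit of high reliability, for a Gaussian prior, Gaussian assessments with a nonsingular optimal design, and panels of finite precision (Assumption 2.1). This class allows arbitrary shared errors, discrete scores, and any further processing of the reports. Let $P_x$ be the law of the reviews of a paper $x$ with quality $q$. Let $x^\circ$ be the borderline paper that is hardest for the AC to distinguish from $x$, with quality $q^\circ$. Theorem 3.1 shows that the work saved converges to

$$2W_0\,\mathbb E\left[\frac{\mathrm{KL}(P_x\,\|\,P_{x^\circ})}{(q-q^\circ)^2}\right],$$

where $W_0$ is the AC's price for a unit of precision. The result is a limit for the difference of two diverging optimal costs, and the proof computes neither of them.

The formula shows how far the Gaussian theory extends. For Gaussian reports, the limiting workload gap for decisions equals the known gap for estimation. The known threshold for human input also remains sufficient for sub-Gaussian shared error, with a variance proxy in place of the covariance. For every other shared error, no weight below one works in all review problems (Theorem 4.1). The reason is that a reliable decision must rule out a borderline paper that received extreme reviews, and this depends on the tails of the shared error.

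### 1.1 RELATED WORK

**AI-assisted peer review.** The closest work is Anonymous (2026), from which we take the models of papers, assessments and assisted reports, together with the design quantities $W_0$ and $w^*$. Shared errors are motivated by algorithmic monoculture (Kleinberg & Raghavan, 2021) and by measured correlations among language models (Kim et al., 2025). Tan et al. (2026) study which aspects of a paper to send to a human in order to predict its score.

**Sequential testing and design.** Chernoff (1959) showed that the hardest alternative governs the leading cost of a sequential decision. Finer results for finitely many hypotheses are due to Lorden (1977), Keener (1984), Lalley & Lorden (1986), and Peng & Cheng (2026). In our problem the hypotheses are continuous and touch at the cutoff. For that case, with one parameter, Chernoff (1961), Lai (1988), Simons et al. (1989), and Ekström & Vaicenavicius (2015) give asymptotic approximations or integral equations. Liang et al. (2022) solve the allocation problem for Gaussian beliefs under conditions on the covariance. We know of no earlier limit formula for the value of a non-Gaussian signal when the hypotheses touch.

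**Comparison and cost of information.** Weighted sums of Kullback–Leibler divergences arise as the cost of generating a signal from a two-state diffusion (Morris & Strack, 2019) and from axioms (Pomatto et al., 2023). Our formula is a continuous version of such a sum, and our upper bound also compares a signal with the cost of generating it. For finitely many states, Li & Liu (2026) show that pairwise divergences generically rank sources that are sampled repeatedly, using a reproduction theorem with a square-root remainder. A panel is observed once, so its value is bounded and is smaller than such a remainder.

## 2 MODEL FORMULATION

A paper has attributes $x\sim\mathcal N(m_0,\Lambda)$ in $\mathbb R^d$, with $\Lambda\succ0$, and quality $q=\theta^\top x$, with $\theta\ne0$. The venue fixes a nonempty finite set of cutoffs. These divide the line into closed intervals $C_1,\dots,C_m$, and decision $i$ is correct when $q\in C_i$. One cutoff gives reject and accept, and two give reject, poster and oral.

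A correct decision has zero loss. A wrong decision $i$ has loss $\operatorname{dist}(q,C_i)^\gamma$, for a fixed $\gamma\ge0$. When $\gamma=0$, expected loss is the probability of a wrong decision.

**Human-only reports and AI-assisted reports.** Our main examples are the reports of Anonymous (2026), with no restriction on the law of the shared error. For $j=1,\dots,K$ and a weight $e\in[0,1]$, let

$$Y_j^H=x+\epsilon_j,\qquad D_j=x+b+\zeta_j,\qquad Y_j^A=(1-e)D_j+eY_j^H. \tag{1}$$

Here $\epsilon_j\sim\mathcal N(0,\Sigma)$ and $\zeta_j\sim\mathcal N(0,\Sigma_D)$, with $\Sigma,\Sigma_D\succ0$. The variables $x,b,\epsilon_j,\zeta_j$ are independent. We call the three panels $H$, $D$ and $A_e$.

### 2.1 INFORMATION AVAILABLE TO THE AC

In general, a *panel* is a Markov kernel $P=(P_x)_{x\in\mathbb R^d}$ into a standard Borel space. The AC knows $P$ and observes $Y\sim P_x$, which contains all the reports.

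**Assumption 2.1** (Finite precision). There are a random $\tau>0$ with $\mathbb E\tau<\infty$ and an independent $G\sim\mathcal N(0,I)$, both independent of $x$, such that a fixed Markov kernel applied to

$$\xi=(\tau,\ x+\tau^{-1/2}G)$$

has output law $P_x$ for every $x$.

We call $\xi$ a *reading* of the paper. The assumption ensures that the AC could reproduce the reviews at some finite expected cost. It excludes, for example, a report that reveals the correct decision with certainty.

**Proposition 2.2.** *The following panels have finite precision:*

*(a) $H$, $D$ and $A_e$, for every law of $b$;*

*(b) every panel with a positive density $p(y\mid x)$ whose logarithm is $C^4$ in $x$, with derivatives of orders one to four bounded uniformly in $(x,y)$;*

*(c) every randomized function of finitely many finite-precision panels that are independent given $x$.*

Part (b) includes logistic and Student-$t$ errors and multinomial-logit scores.

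### 2.2 AC WORKLOAD AND RELIABILITY

The AC has a finite menu of tasks. Effort $t_\ell$ on task $\ell$ costs $c_\ell t_\ell$, with $c_\ell>0$, and returns $a_\ell^\top x$ plus fresh $\mathcal N(0,1/t_\ell)$ noise. A policy chooses tasks, efforts, a stopping point and a decision. It may use $Y$, earlier measurements and independent randomness, and it takes finitely many measurements almost surely. Define

$$W_P(\delta)=\inf\{\text{expected cost}:\ \text{expected loss}\le\delta\}.$$

Let $W_{\rm none}(\delta)$ be the workload without reviews.

Put $J(t)=\sum_\ell t_\ell a_\ell a_\ell^\top$. The price of unit precision about $q$ is the value of a classical design problem (Elfving, 1952):

$$W_0=\inf\{c^\top t:\ t\ge0,\ J(t)\succ0,\ \theta^\top J(t)^{-1}\theta\le1\}.$$

**Assumption 2.3** (Nonsingular design). The infimum is attained at some $\tilde t$.

This is the hypothesis of Theorem 3.3 of Anonymous (2026). It holds, for instance, when there is one task for each attribute and every $\theta_i\ne0$. Put $w^*=J(\tilde t)^{-1}\theta$. A *review problem* consists of a Gaussian prior, a rubric $\theta$, cutoffs, an exponent $\gamma$, and a menu with costs satisfying Assumption 2.3.

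## 3 REVIEWS SAVE WORK BY RULING OUT THE BORDERLINE PAPER

Let $q^\circ$ be the cutoff nearest to $q$, which is almost surely unique. The *borderline paper* associated with $x$ is

$$x^\circ=x-(q-q^\circ)\,w^*.$$

**Theorem 3.1.** *For every review problem and every finite-precision panel $P$, both $W_{\rm none}(\delta)$ and $W_P(\delta)$ tend to infinity as $\delta\downarrow0$, and*

$$\lim_{\delta\downarrow0}\big[W_{\rm none}(\delta)-W_P(\delta)\big]=S(P):=2W_0\,\mathbb E\left[\frac{\mathrm{KL}(P_x\,\|\,P_{x^\circ})}{(q-q^\circ)^2}\right]<\infty. \tag{2}$$

The limit does not depend on $\gamma$ or on the reading used in Assumption 2.1. If a panel is equivalent to one observation from $\mathcal N(x,\Omega)$, then

$$S(P)=W_0\,w^{*\top}\Omega^{-1}w^*. \tag{3}$$

Thus the gap $W_0\,w^{*\top}(\Omega_H^{-1}-\Omega_A^{-1})w^*$, which Anonymous (2026) found for estimation from Gaussian panels, is also their limiting gap for decisions. For other panels, Equation (2) compares papers a finite distance apart. It is therefore sensitive to tails that a covariance does not record.

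**The idea of the proof.** We interrupt a nearly optimal AC shortly before stopping. By then $x^\circ$ is the only rival that matters, and one unit of log-likelihood against it costs $2W_0/(q-q^\circ)^2$. Reading the reviews at this point saves at least $S(P)$.

We then apply the same lower bound to the information in the reading $\xi$ that the reviews omit. By the chain rule, the two lower bounds sum to the price of buying $\xi$. The reading cannot be worth more than its price, so both bounds are tight. A final comparison shows that adaptive task choice does not change the limit.

**Decisions that do not depend on a single score.** A venue may instead require every criterion to pass. The formula extends to such rules if the AC keeps a fixed mix of tasks. A *polyhedral rule* covers $\mathbb R^d$ by $m\ge2$ regions $R_i$ with disjoint interiors. Each region is a nonempty finite union of closed, full-dimensional convex polyhedra. The *border* $\mathcal B$ is the union of the boundaries of the regions.

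**Theorem 3.2.** *Fix a Gaussian prior, a polyhedral rule and an allocation $t\ge0$ with $J(t)\succ0$. Measure distance by $\|v\|^2=v^\top J(t)v$. Let decision $i$ have loss $\operatorname{dist}(x,R_i)^\gamma$ outside $R_i$ and zero inside. Suppose the AC buys only batches $st$, choosing their sizes $s>0$ and the stopping point adaptively. Then the work saved by a finite-precision panel converges, as $\delta\downarrow0$, to*

$$2\,(c^\top t)\,\mathbb E\left[\frac{\mathrm{KL}(P_x\,\|\,P_{x^\circ})}{\|x-x^\circ\|^2}\right],$$

*where $x^\circ$ is the almost surely unique point of $\mathcal B$ nearest to $x$.*

**Comparing panels.** We return to cutoffs and full adaptivity. The next result gives the non-Gaussian counterpart of covariance dominance.

**Theorem 3.3.** *Let $P$ and $Q$ have finite precision. Then $S(P)\ge S(Q)$ in every review problem if and only if*

$$\mathrm{KL}(P_x\|P_{x'})\ge\mathrm{KL}(Q_x\|Q_{x'})\qquad\text{for all }x,x'\in\mathbb R^d. \tag{4}$$

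*If Equation (4) fails, some accept/reject problem has $W_P(\delta)>W_Q(\delta)$ for all sufficiently small $\delta$.*

## 4 HEAVY-TAILED SHARED ERROR CAN DEFEAT THE WEIGHTED REPAIR

Say that a weight $e$ *protects the AC* if $S(A_e)\ge S(H)$ in every review problem. Call $b$ *sub-Gaussian with proxy* $T_D\succeq0$ if it is integrable and

$$\mathbb E\exp\big(v^\top(b-\mathbb Eb)\big)\le\exp(v^\top T_Dv/2)\qquad\text{for all }v.$$

Such a proxy exists exactly when $\mathbb E\exp(\eta|b|^2)<\infty$ for some $\eta>0$. Following Anonymous (2026), put

$$\Omega_H=\frac{\Sigma}{K},\qquad\Omega_D=T_D+\frac{\Sigma_D}{K},\qquad\bar r=\lambda_{\max}\big(\Omega_H^{-1/2}\Omega_D\Omega_H^{-1/2}\big),\qquad e_H=\frac{(\bar r-1)_+}{\bar r+1}.$$

**Theorem 4.1.** *In the model of Equation (1), some weight $e<1$ protects the AC if and only if $b$ is sub-Gaussian. If $b$ has proxy $T_D$, every $e\in[e_H,1]$ protects the AC.*

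The failure under heavy tails can be large, and it requires neither several attributes nor unequal costs.

**Proposition 4.2.** *Let $d=1$, $x=q\sim\mathcal N(0,1)$, with one cutoff at zero and one task measuring $x$ at unit cost. For every $K\ge1$, $e_0\in[0,1)$ and $R>1$, there is an instance of Equation (1) with Student-$t$ shared error such that:*

*(a) one AI draft has at most $1/R$ times the mean-squared error of the human panel's mean;*

*(b) $S(A_e)\le S(H)/R$ for every $e\in[0,e_0]$.*

In this instance the assisted panel's mean has no larger error variance than the human panel's at any weight. A comparison of covariances would therefore call for no human input.

**How many human reviews are needed?** A weight is not an amount of effort, since forming $Y_j^A$ with any $e>0$ requires a complete human report. We therefore count reports directly.

Let $D$ now be any finite-precision panel of drafts, independent of the Gaussian human reports given $x$. A *protocol* reads $D$ and orders up to $K$ human reports, one at a time. It decides adaptively when to stop, and sends the AC any randomized function of what it has seen. Let $n$ be the number ordered.

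**Theorem 4.3.** *In every review problem, the panel $P$ produced by a protocol has finite precision and satisfies*

$$S(P)\le S(D)+\frac{\mathbb En}{K}\,S(H),$$

*with equality if the full transcript is forwarded. Hence the least expected number of human reports that achieves $S(P)\ge S(H)$ is*

$$K\big(1-S(D)/S(H)\big)_+.$$

In the limit, ordering human reports at random and forwarding them alongside the drafts is optimal. Selecting papers by their drafts and editing reports give no further gain.

Consider the Gaussian instance of Anonymous (2026), with $K=3$, $\theta=(1,1)$, attribute-specific tasks of costs $(1,25)$, $\Omega_H=I$ and $\Omega_D=\operatorname{diag}(1/2,11/9)$. Here $W_0=36$ and $w^*=(1,5)/6$. Equation (3) gives $S(H)=26$ and $S(D)=247/11$. An average of $9/22$ human reports per paper is therefore necessary and sufficient.

## 5 CONCLUSION

Under our assumptions, the limiting work that reviews save is determined by their evidence against the nearest borderline paper. This identifies the shared errors for which weighted human judgment protects the AC, and the least human reviewing needed in a given problem. Our results give no rate of convergence in $\delta$. They assume a Gaussian prior, Gaussian assessments and a known panel law. Singular optimal designs remain open, as does adaptive task choice for decisions that do not depend on a single score.

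## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A PROOFS FOR SECTION 2

*Proof of Proposition 2.2.* (c) Take independent readings with precisions $\tau_1,\dots,\tau_j$. Given the precisions, their precision-weighted mean is sufficient for $x$ and has precision $\tau=\sum_i\tau_i$. From one reading of precision $\tau$, draw the $\tau_i$ given their sum, and then the individual readings given their weighted mean. Neither step uses $x$.

(a) The error $(1-e)\zeta_j+e\epsilon_j$ has covariance at least $vI$ for some $v>0$. Thus $x$ plus this error is a reading of precision $1/v$ plus independent noise. Apply (c) and add $(1-e)b$ to each report. The endpoints $e=1$ and $e=0$ give $H$ and $D$.

(b) We adapt the telescoping construction used for Bernoulli factories (Nacu & Peres, 2005; Holtz et al., 2011). Let $\mathsf H_v$ be convolution in $x$ with $\mathcal N(0,vI)$, and let $\Delta$ be the Laplacian in $x$. The hypothesis gives $|\partial^\alpha p|\le Cp$ for $|\alpha|\le4$, and $p(y\mid x+h)\le\exp(C|h|)\,p(y\mid x)$. For $v\le1$, Taylor's theorem therefore gives, with uniform constants,

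$$\mathsf H_vp=p+\tfrac v2\Delta p+O(v^2)p,\qquad\mathsf H_v\Delta p=\Delta p+O(v)p.$$

Put $g_v=(1-Av^2)(p-\frac v2\Delta p)$. If $4Av^2\le1$, then

$$g_v-\mathsf H_vg_{2v}=3Av^2\big(p-\tfrac v2\Delta p\big)+O(v^2)p,$$

with a constant independent of $A$. Choose $A$ large and then $v_0$ small, so that both $g_v$ and this difference are nonnegative for $v\le v_0$. Differentiation under the integral gives $\int\Delta p\,dy=0$. Their masses are thus $1-Av^2$ and $3Av^2$, for every $x$.

Let $v_j=2^{-j}v_0$. Since $\mathsf H_vg_v\to p$ as $v\to0$, telescoping gives

$$p=\mathsf H_{v_0}g_{v_0}+\sum_{j\ge1}\mathsf H_{v_j}\big(g_{v_j}-\mathsf H_{v_j}g_{2v_j}\big).$$

After normalizing each term, this is Assumption 2.1 with $\tau=1/v_0$ with probability $1-Av_0^2$, and $\tau=1/v_j$ with probability $3Av_j^2$ for $j\ge1$. The mean is finite because $\sum_jv_j<\infty$. □

## B PROOFS FOR SECTION 3

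### B.1 PRELIMINARIES

Fix a polyhedral rule in Euclidean $\mathbb R^k$, and write $L_i$ for the loss of decision $i$. Each region is the closure of its interior. Hence the interior of one region meets neither the other regions nor $\mathcal B$. The border lies in finitely many hyperplanes.

Call $z\notin\mathcal B$ *regular* if it has a unique nearest point $z^\circ\in\mathcal B$. Almost every point is regular, because the distance to $\mathcal B$ is Lipschitz and the nearest point is unique wherever that distance is differentiable. Elsewhere, fix a measurable choice of $z^\circ$.

Let $X_t=tx+B_t$, where $B$ is an independent standard Brownian motion. Given side information $\mathcal I$, let $\mathcal F_t$ be generated by $\mathcal I$, an independent random seed, and $(X_s)_{s\le t}$. A *rule* is an almost surely finite stopping time $T$ with an $\mathcal F_T$-measurable decision. Its *risk* is $\mathbb ET+\lambda\,\mathbb E[\text{loss}]$, and $V_\lambda(\mathcal I)$ is the infimum of the risk.

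Write $Q\varphi=\int\varphi\,dQ$. Besides the chain rule, data processing and Pinsker's inequality, we use two standard facts. The first is the Donsker–Varadhan formula in the form

$$\mathrm{KL}(Q\|Q')=\sup_{\varphi\text{ bounded}}\{Q\varphi+1-Q'e^\varphi\}. \tag{5}$$

The second is Wald's information bound. If $T$ is bounded and $A\in\mathcal F_T$, then under fixed drifts $z,z'$ and without side information,

$$\tfrac12|z-z'|^2\,\mathbb E_zT\ge\mathrm{kl}\big(\mathbb P_z(A),\mathbb P_{z'}(A)\big), \tag{6}$$

where $\mathrm{kl}$ is the Bernoulli divergence.

**Lemma B.1.** *Suppose $x$ has a positive density given $\mathcal I$, and let $\lambda\to\infty$. Then $V_\lambda(\mathcal I)=o(\lambda)$. Rules with risk at most $V_\lambda(\mathcal I)+1$ have $T\to\infty$ in probability. In particular, $V_\lambda(\mathcal I)\to\infty$.*

*Proof.* Stop at a fixed $t\ge1$ and choose a region containing $X_t/t=x+G/\sqrt t$. The loss is at most $|G|^\gamma\mathbf 1\{\operatorname{dist}(x,\mathcal B)\le|G|/\sqrt t\}$. Its mean tends to zero as $t\to\infty$, which proves the first claim.

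Nearly optimal rules therefore have expected loss tending to zero. Put

$$\varrho_t=\min_j\mathbb E[L_j(x)\mid\mathcal F_t].$$

This is positive almost surely and does not depend on the rule. For fixed $t$, the expected loss is at least $\mathbb E[\varrho_t\mathbf 1\{T\le t\}]$. Hence $\mathbb P(T\le t)\to0$. □

### B.2 THE LAST STAGE OF ASSESSMENT

Fix a bounded, continuous, positive function $f$. Let $t_n\to\infty$ and $z_n\to z$, where $z\in R_i$ is regular. Then $z_n^\circ\to z^\circ$. Put $r=|z-z^\circ|$ and $r_n=|z_n-z_n^\circ|$. Define probability measures $\mu_n,\nu_n$ by

$$\mu_n(dx)\propto f(x)e^{-t_n|x-z_n|^2/2}dx,\qquad\rho_n=\int L_i\,d\mu_n,\qquad\nu_n=L_i\mu_n/\rho_n.$$

In the $n$th *local problem*, the state has law $\mu_n$ and the AC observes a fresh process $X'$ with drift $x$. An optional signal $Z$, independent of $X'$ given $x$, has a law $Q_x$ that is continuous in total variation.

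A *threshold* is a bounded measurable function $\beta$ of $Z$ with $\inf\beta>0$. The *$\beta$-rule* monitors

$$\ell_s=(z_n-z_n^\circ)^\top\big(X'_s-s(z_n+z_n^\circ)/2\big).$$

It stops and chooses the region of $z_n$ as soon as $\ell_s\ge\beta(Z)$. Put $p=k+\gamma+1$. If the rule has not stopped by the deadline $s=t_n^{2p+2}$, it stops then and chooses a region containing $X'_s/s$.

**Lemma B.2.** *In these local problems:*

*(i) $\mu_n$ and $\nu_n$ converge weakly to the point masses at $z$ and $z^\circ$, and $\rho_n\to0$.*

*(ii) The $\beta$-rule has expected duration at most $2Q_z\beta/r^2+o(1)$ and expected loss at most $\rho_n\big(Q_{z^\circ}e^{-\beta}+o(1)\big)$.*

*(iii) If $\lambda_n\rho_n=M$ for a fixed $M>0$, every sequence of rules that ignores $Z$ has risk at least $\psi_r(M)-o(1)$, where*

$$\psi_r(M)=\min_{0<\alpha\le1}\Big\{\frac2{r^2}\log\frac1\alpha+M\alpha\Big\}\le M.$$

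*Proof.* Write $t=t_n$. The density of $\mu_n$ is at most a constant times $t^{k/2}e^{-t|x-z_n|^2/2}$. On any fixed bounded set it is also at least a positive constant times this expression. In particular, for fixed $0<r''<r'$,

$$\int_{|x-z|\ge r'}(1+|x|)^\gamma\,\mu_n(dx)=O\big(e^{-t(r'')^2/2}\big). \tag{7}$$

(i) Equation (7) gives the claims about $\mu_n$ and $\rho_n$.

The point $z_n^\circ$ lies in one of the finitely many convex polyhedra forming the regions other than $R_i$. Fix an open ball in each such polyhedron, and shrink the relevant ball toward $z_n^\circ$ by the factor $1/t$. The resulting ball is disjoint from $R_i$, has radius of order $1/t$, and lies within $O(1/t)$ of $z_n^\circ$. On the concentric ball of half the radius, $L_i\ge ct^{-\gamma}$ and $t|x-z_n|^2\le tr_n^2+O(1)$. Thus

$$\rho_n\ge c\,t^{-k/2-\gamma}e^{-tr_n^2/2}. \tag{8}$$

By regularity, the points outside both $R_i$ and a given neighborhood of $z^\circ$ are at distance at least some $r'>r$ from $z$. Equations (7) and (8) show that their $\nu_n$-mass tends to zero.

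(ii) Given $x$, the process $\ell$ is a Brownian motion with variance rate $r_n^2$ and drift

$$\kappa_n(x)=(z_n-z_n^\circ)^\top\big(x-(z_n+z_n^\circ)/2\big).$$

As $n\to\infty$, this tends to $r^2/2$ if $x\to z$, and to $-r^2/2$ if $x\to z^\circ$.

On a small ball around $z$, the mean passage time is $Q_x\beta/\kappa_n(x)$, which is bounded. Outside that ball the mass is exponentially small in $t$, while the deadline is polynomial. The duration bound follows from (i).

The probability of ever reaching the threshold is $Q_x\min\{1,e^{2\beta\kappa_n(x)/r_n^2}\}$. Integrating against $\nu_n$ bounds the loss from such stops by $\rho_n(Q_{z^\circ}e^{-\beta}+o(1))$.

At the deadline the estimate is $x+G/t^{p+1}$. We bound the loss of the corresponding decision whether or not the deadline is reached. The event $|G|>t$ contributes $O(e^{-t^2/4})=o(\rho_n)$. On $|G|\le t$, the loss is at most one, and it vanishes unless $\operatorname{dist}(x,\mathcal B)\le t^{-p}$. Among these points, those with $|x-z|\ge r+1$ have mass $o(\rho_n)$. The rest have volume $O(t^{-p})$ and density $O(t^{k/2}e^{-tr_n^2/2})$. By Equation (8), their mass is $O(\rho_n/t)$.

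(iii) Pass to a subsequence along which the risks converge to a finite $R$. We must show that $R\ge\psi_r(M)$. Fix a horizon $h$, and let $A_n$ be the event of stopping by time $h$ with decision $i$. The law of $X'$ on $[0,h]$ is continuous in total variation in $x$. By (i), the risk is at least

$$\mathbb E_z[T_n\wedge h]+M\,\mathbb P_{z^\circ}(A_n)-o(1).$$

Since $\lambda_n\to\infty$, the expected loss tends to zero. Decisions other than $i$ have loss bounded below near $z$, so the $\mathbb P_z$-probability of making one by time $h$ tends to zero. Markov's inequality now gives $\mathbb P_z(A_n)\ge1-R/h-o(1)$.

Apply Equation (6) to $T_n\wedge h$ and take a further subsequence. Lower semicontinuity of $\mathrm{kl}$ on $[0,1]^2$ gives

$$R\ge\frac2{r^2}\,\mathrm{kl}(\pi_h,\alpha_h)+M\alpha_h$$

for some $\pi_h\ge1-R/h$ and $\alpha_h\in[0,1]$. Let $h\to\infty$ along a sequence on which $\alpha_h$ converges. Since $\mathrm{kl}(1,\alpha)=\log(1/\alpha)$, lower semicontinuity gives the claim. □

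### B.3 A LOWER BOUND ON THE VALUE OF A SIGNAL

**Lemma B.3.** *Suppose that, almost surely, $x$ has a bounded, continuous, positive density $f_{\mathcal I}$ given $\mathcal I$. Suppose also that the law $Q_{\mathcal I,x}$ of a standard Borel signal $Z$ given $(\mathcal I,x)$ is continuous in total variation in $x$. Then*

$$\liminf_{\lambda\to\infty}\big[V_\lambda(\mathcal I)-V_\lambda(\mathcal I,Z)\big]\ge\mathbb E\left[\frac{2\,\mathrm{KL}(Q_{\mathcal I,x}\|Q_{\mathcal I,x^\circ})}{|x-x^\circ|^2}\right].$$

*Proof.* We suppress $\mathcal I$ in $Q$ and write $r=|x-x^\circ|$.

*Step 1: interruption.* Take $\lambda_n\to\infty$ attaining the lower limit, and rules with stopping times $T_n$ and risks within $1/n$ of $V_{\lambda_n}(\mathcal I)$. By Lemma B.1, we may pass to a subsequence with $T_n\to\infty$ almost surely. Fix $M>0$ and put

$$\sigma_n=\inf\{t\ge1:\lambda_n\varrho_t\le M\},\qquad t_n=\sigma_n\wedge T_n,\qquad z_n=X_{t_n}/t_n.$$

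By Bayes' formula, $\varrho_t$ is positive and continuous on $[1,\infty)$. Hence $t_n\to\infty$ and $z_n\to x$ almost surely.

By Bayes' formula and the strong Markov property, the problem remaining given $\mathcal F_{t_n}$ is a local problem with $f=f_{\mathcal I}$ and these $t_n,z_n$. Lemma B.2 thus applies along almost every path, with $z$ equal to the true state. By part (i), $\varrho_{t_n}=\rho_n$ for large $n$, since every other decision has posterior loss bounded below. For such $n$,

$$M_n:=\lambda_n\rho_n\ge M,\qquad\text{with equality if }\sigma_n\le T_n.$$

*Step 2: the gain along a path.* Let $C_n$ be the remaining risk of the original rule given $\mathcal F_{t_n}$. Let $C_n(\beta)$ be the remaining risk, given the same information, of reading $Z$ and following the $\beta$-rule. Set $C_n(\beta)=\infty$ if $t_n<1$ or $z_n\in\mathcal B$. We claim that, almost surely,

$$\liminf_n\big[C_n-C_n(\beta)\big]\ge\Gamma_M(\beta):=\psi_r(M)-\frac2{r^2}Q_x\beta-M\,Q_{x^\circ}e^{-\beta}. \tag{9}$$

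Along the indices with $\sigma_n\le T_n$, this follows from parts (ii) and (iii). Along the other indices the original rule stops at $t_n$, so $C_n\ge M_n$. Part (ii) then gives

$$C_n-C_n(\beta)\ge M_n\big(1-Q_{x^\circ}e^{-\beta}-o(1)\big)-\frac2{r^2}Q_x\beta-o(1).$$

The coefficient of $M_n$ is eventually positive, so we may replace $M_n$ by $M$. Since $M\ge\psi_r(M)$, Equation (9) follows.

*Step 3: averaging.* Enumerate as $\beta_1,\beta_2,\dots$ the positive rational-valued simple functions on a countable algebra generating the signal's $\sigma$-field. An AC with access to $Z$ can follow the original rule until $t_n$, and then take the option with the smallest of $C_n,C_n(\beta_1),\dots,C_n(\beta_j)$. Therefore

$$V_{\lambda_n}(\mathcal I)-V_{\lambda_n}(\mathcal I,Z)\ge\mathbb E\max_{l\le j}\big(C_n-C_n(\beta_l)\big)_+-\frac1n.$$

By Fatou's lemma in $n$ and monotone convergence in $j$, the lower limit is at least $\mathbb E\sup_l\Gamma_M(\beta_l)_+$. The $\beta_l$ approximate every threshold in $L^1(Q_x+Q_{x^\circ})$, so this supremum equals the supremum over all thresholds.

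For bounded $\varphi$ and large $M$, the function $\beta=\log(Mr^2/2)-\varphi$ is a threshold, and $\psi_r(M)=\frac2{r^2}\big(\log(Mr^2/2)+1\big)$. Then

$$\Gamma_M(\beta)=\frac2{r^2}\big(Q_x\varphi+1-Q_{x^\circ}e^\varphi\big).$$

Equation (5) and Fatou's lemma as $M\to\infty$ complete the proof. □

### B.4 THE MATCHING UPPER BOUND

**Proposition B.4.** *Suppose that, given $U$, the state $x$ is Gaussian with a fixed nonsingular covariance. Let $\xi$ be a reading whose $\tau$ and $G$ are independent of $(U,x)$, with $\mathbb E\tau<\infty$. Let $Y$ be generated from $(U,\xi)$ by a Markov kernel, with conditional law $P_{U,x}$. Then*

$$\lim_{\lambda\to\infty}\big[V_\lambda(U)-V_\lambda(U,Y)\big]=s(Y):=\mathbb E\left[\frac{2\,\mathrm{KL}(P_{U,x}\|P_{U,x^\circ})}{|x-x^\circ|^2}\right]\le\mathbb E\tau.$$

*Proof.* The divergence between the laws of $\xi$ under $x$ and $x'$ is $(\mathbb E\tau)|x-x'|^2/2$. Data processing gives $s(Y)\le\mathbb E\tau$. With Pinsker's inequality, it also gives continuity of $P_{U,x}$ in total variation. Lemma B.3 shows that the lower limit is at least $s(Y)$.

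*Step 1: the omitted information.* Let $Y_N$ consist of $Y$ together with $\xi$ if $\tau>N$, and with a blank symbol otherwise. Put $\mathcal I=(U,Y_N)$, and let $\Pi_{\mathcal I}$ be the law of $\xi$ given $\mathcal I$. Under this law, $\tau$ is bounded.

Let $g(x\mid U,\xi)$ be the Gaussian posterior density, which is at most $C(1+\tau)^{k/2}$. The density of $x$ given $\mathcal I$ is

$$f_{\mathcal I}(x)=\int g(x\mid U,\xi)\,\Pi_{\mathcal I}(d\xi).$$

It is positive, bounded and, by dominated convergence, continuous.

For every fixed state $x$, including states on the border, the law of $(\xi,Y_N)$ has density $g(x\mid U,\xi)/g(x\mid U)$ with respect to its law given $U$ alone. The conditional law of $\xi$ is therefore

$$Q_{\mathcal I,x}(d\xi)=\frac{g(x\mid U,\xi)}{f_{\mathcal I}(x)}\,\Pi_{\mathcal I}(d\xi).$$

This is continuous in total variation by Scheffé's lemma. The chain rule gives

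$$\tfrac12(\mathbb E\tau)|x-x^\circ|^2=\mathrm{KL}\big(P^N_{U,x}\|P^N_{U,x^\circ}\big)+\mathbb E\big[\mathrm{KL}(Q_{\mathcal I,x}\|Q_{\mathcal I,x^\circ})\mid U,x\big],$$

where $P^N$ is the law of $Y_N$. Lemma B.3, applied with $Z=\xi$, now yields

$$\liminf_\lambda\big[V_\lambda(U,Y_N)-V_\lambda(U,Y_N,\xi)\big]\ge\mathbb E\tau-s(Y_N). \tag{10}$$

*Step 2: buying the reading.* An AC who knows only $U$ can draw $\tau$, observe $X$ for time $\tau$, and set $\xi=(\tau,X_\tau/\tau)$. The AC can then generate $Y_N$ and run any informed rule on fresh increments. Hence

$$V_\lambda(U)-V_\lambda(U,Y_N,\xi)\le\mathbb E\tau.$$

Subtract Equation (10) and use $V_\lambda(U,Y_N)\le V_\lambda(U,Y)$. This gives

$$\limsup_\lambda\big[V_\lambda(U)-V_\lambda(U,Y)\big]\le s(Y_N).$$

*Step 3: removing the truncation.* Fix $(U,x)$ and take expectations under the state $x^\circ$. Let $\mathcal L$ be the likelihood ratio of $\xi$ for $x$ against $x^\circ$, and put $\phi(v)=v\log v$. The divergence for $Y_N$ is $\mathbb E\,\phi(\mathbb E[\mathcal L\mid Y_N])$. On $\{\tau\le N\}$,

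$$\mathbb E[\mathcal L\mid Y_N]=\frac{\mathbb E[\mathcal L\,\mathbf 1\{\tau\le N\}\mid Y]}{\mathbb P(\tau\le N\mid Y)}.$$

Thus $\mathbb E[\mathcal L\mid Y_N]\to\mathbb E[\mathcal L\mid Y]$ almost surely. Jensen's inequality gives

$$-1\le\phi(\mathbb E[\mathcal L\mid Y_N])\le\mathbb E[\phi(\mathcal L)\mid Y_N],$$

so these variables are uniformly integrable and the divergences converge. The integrand defining $s(Y_N)$ is at most $\mathbb E\tau$. Hence $s(Y_N)\to s(Y)$. □

### B.5 PROOFS OF THEOREMS 3.1 AND 3.2

We first pass from a penalty on loss to a constraint.

**Lemma B.5.** *Let $F_1,F_2:(0,\infty)\to[0,\infty)$ be convex and nonincreasing, and put $v_j(\lambda)=\inf_{\delta>0}\{F_j(\delta)+\lambda\delta\}$. Suppose both $v_j\to\infty$ and $v_1-v_2\to S$ as $\lambda\to\infty$. Then both $F_j\to\infty$ and $F_1-F_2\to S$ as $\delta\downarrow0$.*

*Proof.* The inequality $F_j(\delta)\ge v_j(\lambda)-\lambda\delta$ gives divergence. Let $-\lambda_j$ be a subgradient of $F_j$ at $\delta$. The inequality is an equality at $\lambda=\lambda_j$. Convexity and divergence imply $\lambda_j\to\infty$ as $\delta\downarrow0$. Finally,

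$$(v_1-v_2)(\lambda_2)\le F_1(\delta)-F_2(\delta)\le(v_1-v_2)(\lambda_1).\qquad\square$$

All our workloads are nonincreasing. They are finite by the fixed-time rule in Lemma B.1, and convex because the AC may randomize between policies. It therefore suffices to study the penalized values.

*Proof of Theorem 3.2.* Measure cost in units of $c^\top t$ and use coordinates orthonormal for $J(t)$. Finite precision is preserved, because a reading in the old coordinates can be obtained by adding noise to one in the new coordinates whose precision is a constant factor larger.

A batch $st$ has a sufficient statistic with law $\mathcal N(x,I/s)$. It is thus equivalent to an increment of $X$ of length $s$, and every batch policy can be implemented as a rule. Conversely, a rule can be implemented with batches of size $\eta$, at extra cost at most $\eta$. The AC fills in the path with Brownian bridges, whose law does not depend on $x$.

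The penalized values are therefore $V_\lambda(\varnothing)$ and $V_\lambda(Y)$. Both diverge by Lemma B.1, since the posterior given $Y$ is a mixture of Gaussian densities. Proposition B.4 with trivial $U$ and Lemma B.5 finish the proof. □

*Proof of Theorem 3.1.*

*Step 1: coordinates.* The scale-invariant function $t\mapsto(c^\top t)\,\theta^\top J(t)^{-1}\theta$ has minimum $W_0$ at $\tilde t$, and scaling shows that the design constraint binds there. Its partial derivatives at $\tilde t$ are nonnegative. As in Lemma B.2 of Anonymous (2026), this gives

$$\theta^\top w^*=1,\qquad(a_\ell^\top w^*)^2\le c_\ell/W_0\quad\text{for all }\ell. \tag{11}$$

Write $x=qw^*+u$, with $\theta^\top u=0$. Since $J(\tilde t)w^*=\theta$, the vector $w^*$ has unit length and is orthogonal to $\theta^\perp$ in the inner product given by $J(\tilde t)$. In suitable orthonormal coordinates, $x=(q,u)$ and $x^\circ=(q^\circ,u)$. The cutoffs define a polyhedral rule with the losses of Section 2.

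Measure cost in units of $W_0$. Let $V_\lambda$ be the penalized value for the fixed mix $\tilde t$, and $V^{\rm ad}_\lambda$ the value over all adaptive policies. Let $V^1_\lambda$ be the value of the one-dimensional stopping problem for $q$.

*Step 2: revealing $u$.* This is Stein's (1956) device of a hardest one-dimensional subproblem. Given $u$, effort $t_\ell$ on task $\ell$ is equivalent to observing $q$ with precision $t_\ell(a_\ell^\top w^*)^2$. By Equation (11), the one-dimensional process supplies this at no greater cost. Thus

$$V^1_\lambda(u,\mathcal I)\le V^{\rm ad}_\lambda(\mathcal I)\le V_\lambda(\mathcal I),\qquad\mathcal I\in\{\varnothing,Y\}. \tag{12}$$

The left side diverges by Lemma B.1.

*Step 3: $u$ has vanishing value.* We claim that

$$V_\lambda(\varnothing)-V^1_\lambda(u)\to0. \tag{13}$$

This is trivial if $d=1$. Otherwise let $\hat u$ be $u$ plus independent $\mathcal N(0,\eta I)$ noise. It has finite precision and the same law under $x$ and $x^\circ$. Proposition B.4 gives $V_\lambda(\varnothing)-V_\lambda(\hat u)\to0$. Ignoring all coordinates of $X$ but the first gives $V_\lambda(\hat u)\le V^1_\lambda(\hat u)$.

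Given $\hat u$, the vector $u$ is a linear Gaussian signal about $q$ with precision

$$p_\eta=\frac1{\operatorname{Var}(q\mid u)}-\frac1{\operatorname{Var}(q\mid\hat u)}.$$

By sufficiency, observing the one-dimensional process for time $p_\eta$ lets the AC generate $u'$ such that $(q,u')$ has the law of $(q,u)$. Hence $V^1_\lambda(\hat u)\le V^1_\lambda(u)+p_\eta$.

The difference in Equation (13) thus has upper limit at most $p_\eta$, which tends to zero with $\eta$. It is nonnegative by Equation (12), so the claim follows.

*Step 4: conclusion.* Apply Proposition B.4 in dimension $d$ with trivial $U$, and in dimension one with $U=u$. In the second application, the other coordinates of the reading are generated from $u$. We obtain

$$V_\lambda(\varnothing)-V_\lambda(Y)\to S(P)/W_0,\qquad V^1_\lambda(u)-V^1_\lambda(u,Y)\to S(P)/W_0.$$

Equation (12) gives

$$V^1_\lambda(u)-V_\lambda(Y)\le V^{\rm ad}_\lambda(\varnothing)-V^{\rm ad}_\lambda(Y)\le V_\lambda(\varnothing)-V^1_\lambda(u,Y).$$

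By Equation (13), both ends tend to $S(P)/W_0$. Apply Lemma B.5 and restore the units of cost. □

### B.6 PROOF OF THEOREM 3.3

Sufficiency is immediate from Equation (2).

For necessity, we first show that $\mathrm{KL}(P_x\|P_{x'})$ is continuous in $(x,x')$. Take expectations under the state $0$. Let $\mathcal L_x$ be the likelihood ratio of $\xi$, and put $p_x=\mathbb E[\mathcal L_x\mid Y]>0$. Both are continuous in $L^1$ as functions of $x$. The function $\Psi(a,a')=a\log(a/a')-a+a'$ is nonnegative and jointly convex, so

$$0\le\Psi(p_x,p_{x'})\le\mathbb E[\Psi(\mathcal L_x,\mathcal L_{x'})\mid Y].$$

The variable $\Psi(\mathcal L_x,\mathcal L_{x'})$ is pointwise continuous in $(x,x')$ and has mean $(\mathbb E\tau)|x-x'|^2/2$. By Scheffé's lemma, the right side is continuous in $L^1$. The middle term is therefore uniformly integrable along convergent sequences. Its mean, $\mathrm{KL}(P_x\|P_{x'})$, is thus continuous. The same holds for $Q$.

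Suppose Equation (4) fails at $(x_1,x_2)$, and put $h=x_1-x_2\ne0$. Choose a basis $a_1,\dots,a_d$ with $a_i^\top h=1$ for every $i$. Use these tasks at unit costs, with $\theta=\sum_ia_i$ and one cutoff at $\theta^\top x_2$. Then $\theta^\top J(t)^{-1}\theta=\sum_i1/t_i$. Assumption 2.3 holds with $\tilde t_i=d$, and $w^*=h/d$. Hence $x_1^\circ=x_2$.

Take the prior $\mathcal N(x_1,\eta I)$. The integrands in Equation (2) are bounded and continuous at $x_1$, so $S(P)<S(Q)$ for small $\eta$. Theorem 3.1 gives the statement about workloads. □

## C PROOFS FOR SECTION 4

### C.1 PROOF OF THEOREM 4.1

The centered assisted reports are independent of their mean, and their law does not involve $x$. The mean is therefore sufficient. It equals $x+N$, where $N=b'+G'$, with $b'=(1-e)b$ and $G'$ an independent nonsingular centered Gaussian vector. For random vectors, write $\mathrm{KL}$ for the divergence of their laws. By Theorem 3.3, the weight $e$ protects the AC exactly when

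$$\mathrm{KL}(N+h\,\|\,N)\ge\tfrac12h^\top\Omega_H^{-1}h\qquad\text{for all }h. \tag{14}$$

*Sufficiency.* If $b$ has proxy $T_D$, then $N$ has proxy $\Omega=(1-e)^2\Omega_D+e^2\Omega_H$. As in Bobkov & Götze (1999), the Donsker–Varadhan inequality with linear test functions gives

$$\mathrm{KL}(N+h\,\|\,N)\ge\sup_v\big\{v^\top h-\tfrac12v^\top\Omega v\big\}=\tfrac12h^\top\Omega^{-1}h.$$

For $e\in[e_H,1]$ we have $(1-e)^2\bar r+e^2\le1$, so $\Omega\preceq\Omega_H$. This proves Equation (14). Since $e_H<1$, some weight below one protects the AC.

*Necessity.* Suppose Equation (14) holds for some $e<1$. Choose $c,C>0$ such that, for all $h$,

$$\mathrm{KL}(N+h\|N)\ge2c|h|^2,\qquad\mathrm{KL}(G'+h\|G')\le C|h|^2.$$

Choose $R$ with $\eta:=\mathbb P(|b'|>R)\le\min\{c/C,1/2\}$. If $\eta=0$, then $b$ is bounded and we are done. Otherwise fix $h$ with $\omega:=\mathbb P(|b'-h|\le1)>0$.

Let $F_0$ and $F_1$ be the laws of $N+h$ conditional on $|b'|\le R$ and on $|b'|>R$. Let $F_0'$ and $F_1'$ be the laws of $N$ conditional on $|b'-h|\le1$ and on $|b'|>R$. Then

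$$\operatorname{law}(N+h)=(1-\eta)F_0+\eta F_1,\qquad\operatorname{law}(N)\ge\tfrac\omega2F_0'+\tfrac\eta2F_1'.$$

The Gaussian centers in $F_0$ and $F_0'$ are within $R+1$ of each other, and $F_1$ is the translate of $F_1'$ by $h$. Joint convexity of the divergence gives $\mathrm{KL}(F_0\|F_0')\le C(R+1)^2$ and $\mathrm{KL}(F_1\|F_1')\le C|h|^2$. By the log-sum inequality,

$$2c|h|^2\le\mathrm{KL}(N+h\|N)\le\log\frac2\omega+C(R+1)^2+\eta C|h|^2.$$

Hence, for every $h$,

$$\mathbb P(|b'-h|\le1)\le2\exp\big(C(R+1)^2-c|h|^2\big).$$

Summing over a lattice of unit balls that covers $\mathbb R^d$ gives $\mathbb E\exp(c|b'|^2/4)<\infty$. Since $e<1$, the shared error $b$ is sub-Gaussian. □

### C.2 PROOF OF PROPOSITION 4.2

Here $W_0=w^*=1$ and $x^\circ=0$. Let $b_0$ be Student-$t$ with three degrees of freedom. It has variance $3$ and density $f(y)\propto(3+y^2)^{-2}$. For small $s>0$, put

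$$b=sb_0,\qquad\Sigma_D=s^2,\qquad\Sigma=s^{3/2}.$$

One draft has mean-squared error $4s^2$, and the human panel's mean has mean-squared error $s^{3/2}/K$. Their ratio is $4K\sqrt s$, which gives (a) for small $s$.

Put $\chi(h)=\mathrm{KL}(b_0+h\|b_0)=\mathbb E\log\big(f(b_0)/f(b_0+h)\big)$. The score has mean zero and $(\log f)''$ is bounded, so $\chi(h)\le Ch^2$. Also $3+(y+h)^2\le(3+y^2)(2+h^2)$, so $\chi(h)\le2\log(2+h^2)$. Thus

$$C_0:=\int_{\mathbb R}\frac{\chi(h)}{h^2}\,dh<\infty.$$

The panel $A_e$ is a randomized function of $x+(1-e)sb_0$. Data processing and Equation (2) give

$$S(A_e)\le\frac2{\sqrt{2\pi}}\int_{\mathbb R}\frac{\chi\big(q/((1-e)s)\big)}{q^2}\,dq\le\frac{C_0}{(1-e)s}.$$

By Equation (3), $S(H)=Ks^{-3/2}$. For $e\le e_0$, the ratio $S(A_e)/S(H)$ is at most $C_0\sqrt s/(K(1-e_0))$. This gives (b) for small $s$. □

### C.3 PROOF OF THEOREM 4.3

The transcript is a randomized function of $D$ and all $K$ human reports, so it has finite precision by Proposition 2.2(c). So does any randomized function of the transcript.

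Each choice of the protocol depends only on what it has already seen, and therefore adds no divergence. By the chain rule, the divergence of the transcript between $x$ and $x^\circ$ is

$$\mathrm{KL}(D_x\|D_{x^\circ})+\sum_{j=1}^K\mathbb P_x(n\ge j)\cdot\tfrac12(q-q^\circ)^2\,w^{*\top}\Sigma^{-1}w^*.$$

Equation (3) gives $S(H)=KW_0\,w^{*\top}\Sigma^{-1}w^*$. Substituting into Equation (2) shows that the transcript saves $S(D)+(\mathbb En/K)S(H)$. By data processing, no function of it saves more.

Consequently, $S(P)\ge S(H)$ requires $\mathbb En\ge K(1-S(D)/S(H))_+$. This number lies in $[0,K]$. Drawing $n$ independently with this mean and forwarding the transcript attains it. □
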